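\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eM}{\varepsilon_M}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{The asymptotic cost of numerical orthogonality:\\ one and a half Gram--Schmidt passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One pass of Gram--Schmidt on an $m\times n$ matrix uses about $n^2/2$ inner products, and the usual way to make $Q$ orthogonal to working accuracy is a second pass. We determine how many inner products are needed in $t$-bit arithmetic, to leading order as $n,t\to\infty$ with $\log m=o(t)$. A deterministic column-by-column algorithm reaches working accuracy on every matrix of full numerical rank with $n^2/2+W/t+o(n^2)$ inner products. Here $W$ counts the bits lost to cancellation and can be read off from $R$. After a random column permutation, the expected cost is at most $1+\gamma/2+o(1)$ passes, or $(2+\gamma+o(1))mn^2$ flops, where $\kappa_2(A)=2^{\gamma t}$ and $\gamma<1$.

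For sufficiently tall matrices, both inner product counts are optimal among all algorithms that see $A$ only through inner products with normwise relative error $2^{-t}$. Thus one and a half passes are necessary and sufficient in the worst case. The algorithm finishes its columns after a short delay. For deterministic methods that only combine the given columns and allow no delay, two passes are asymptotically necessary.
\end{abstract}

\vspace{3ex}

Let $A=(a_1,\dots,a_n)\in\RR^{m\times n}$, $m\ge n$, have full rank. Gram--Schmidt methods compute
\[
A=QR,\qquad Q=(q_1,\dots,q_n),\quad R=(r_{ik}),
\]
with $R$ upper triangular and, in exact arithmetic, $Q^TQ=I$. We count inner products of vectors of length $m$, norms included, and call $n^2/2$ of them a \emph{pass}. The machine unit is $\eM=2^{-t}$. Logarithms are binary, $\|\cdot\|$ is the two-norm, and $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $A$.

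Smoktunowicz, Barlow and Langou \cite{SBL} showed that the stability of a pass depends on which inner products it contains. If classical Gram--Schmidt measures $\|a_k\|$ and obtains $r_{kk}$ from the Pythagorean identity (CGS--P), the loss of orthogonality $\|I-Q^TQ\|$ is of order $\eM\kappa_2(A)^2$, provided that this quantity is small. If it measures the projected vector directly, that bound can fail. Modified Gram--Schmidt (MGS) makes a third choice of equally many inner products and attains order $\eM\kappa_2(A)$ \cite{Bj}. We ask what the best choice is, and how many inner products it takes to remove $\kappa_2(A)$ from the bound.

Two passes suffice for matrices of full numerical rank (CGS2); see \cite{Ab,GLRE} and \cite[\S6.9]{Pa}. Selective reorthogonalization \cite{DGKS} skips the second pass for some columns, but it still makes two passes in the worst case. Delayed and two-stage methods \cite{Bi,CLMO,YHBS} save synchronizations and keep the arithmetic of two passes. Cholesky QR preconditioned by a random sketch \cite{Ba} costs $3mn^2$ flops in addition to the sketch. We know of no published method with a smaller flop count for an explicit $Q$ of this quality, under conventional matrix multiplication. Nor do we know of a published lower bound showing that more than one pass is needed.

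The answer involves two functions of $A$. For $i\le k$ let
\[
d_{ik}(A)=\dist\bigl(a_k,\spn(a_1,\dots,a_{i-1})\bigr)
=(r_{ik}^2+\dots+r_{kk}^2)^{1/2},
\]
where $R$ is the exact factor, and put
\[
W(A)=\sum_{i<k}\log\frac{d_{ik}(A)}{d_{kk}(A)},\qquad
H(A)=\sum_{i<k}\log\frac{\sigma_i}{\sigma_k}.
\]
The term $(i,k)$ of $W$ is the number of bits by which column $k$ has yet to shrink when MGS computes $r_{ik}$. For $H$ we have
\begin{equation}\label{eq:H}
H(A)=\sum_{j=1}^{n-1}j(n-j)\log\frac{\sigma_j}{\sigma_{j+1}}
\le\frac{n^2}{4}\log\kappa_2(A).
\end{equation}

As in \cite{SBL}, we replace a locally accurate formula by one whose error has more structure. Let $U$ be a group of finished columns, $y$ the previous, still provisional, unit vector, and $w$ the vector being reduced. With $\nu=\|w\|$ and a large weight $\Lambda$, we compute
\begin{equation}\label{eq:carry}
c=U^T(w+\Lambda\nu y),\qquad w'=w-Uc.
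\end{equation}
The vector $w'$ is less orthogonal to $U$ than it would be with $c=U^Tw$. In return, $y+w'/(\Lambda\nu)$ is orthogonal to $U$ to working accuracy. The errors of consecutive columns therefore become known multiples of one another, and one further product with $U^T$ removes all of them. We carry the error from column to column, separately for each group, and pay for that product when the error has grown by almost $t$ bits.

The resulting method is called GS--C, for ``Gram--Schmidt with carries.'' It has one integer parameter $L$, from which we set
\[
g=\lceil n/L\rceil,\qquad \Lambda=2^{\lceil t/L\rceil},\qquad
\delta=\Lambda^{-2},\qquad \mu=\Lambda\eM .
\]
The matrix $Q$ holds the finished columns, and $Y$ holds a \emph{block} of at most $L$ provisional ones. The symbol $y$ always means the current last column of $Y$, or $0$ if $Y$ is empty. In exact arithmetic the algorithm maintains
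\[
(a_1,\dots,a_{k-1})=(Q,Y)R,\qquad a_k=(Q,Y)s+w .
\]
We write $R_Y,s_Y$ for the rows that multiply $Y$, and $R_j,s_j$ for those that multiply the group $U_j$. Groups $1,\dots,J$ are \emph{open} and the others are \emph{waiting}. The vector $h_j$ stores the multiples mentioned above, and $\beta_j$ tracks the size of the carried error.

\begin{algorithm}[Gram--Schmidt with carries (GS--C)]\label{alg}\mbox{}
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
$Q$, $Y$, $R$ empty; $J=0$;\\
\textbf{for} $k=1\colon n$\\
\>\textbf{if} $Y$ is empty\\
\>\>split $Q=(U_1,\dots,U_G)$ into groups of $g$ columns, the last possibly shorter;\\
\>\>$h_j$ empty and $\beta_j=\mu$ for all $j$;\\
\>$w=a_k$; $s=0$; $\psi=\|a_k\|$;\\
\>\textbf{loop}\\
\>\>$\nu=\|w\|$; $z=Y^Tw$;\\
\>\>\textbf{if} $\nu\le\eM\psi$, report rank deficiency and \textbf{stop};\\
\>\>\textbf{if} $\|z\|>\delta\nu$ \quad(\emph{project})\\
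\>\>\>$w=w-Yz$; $s_Y=s_Y+z$; $h_j=h_j/(1-h_j^Tz)$ for $j\le J$;\\
\>\>\textbf{else if} $\beta_j>\delta\nu$ for some $j\le J$ \quad(\emph{repair} one such group)\\
\>\>\>$c=U_j^Tw$; $f=U_jc$; $w=w-f$; $Y=Y-fh_j^T$; $\beta_j=\mu\nu$;\\
\>\>\>$s_j=s_j+c(1+h_j^Ts_Y)$; $R_j=R_j+c(h_j^TR_Y)$;\\
\>\>\textbf{else if} $J<G$ \quad(\emph{open})\\
\>\>\>$J=J+1$; $c=U_J^T(w+\Lambda\nu y)$; $w=w-U_Jc$; $s_J=c$;\\
\>\>\>$h_J=-h_J/(\Lambda\nu)$; $\beta_J=4\Lambda\nu\beta_J$;\\
\>\>\textbf{else} leave the loop;\\
\>\textbf{end};\\
\>(\emph{append}) $Y=(Y,w/\nu)$; $R=\begin{pmatrix}R&s\\0&\nu\end{pmatrix}$; $J=0$;\\
\>\>$h_j=(\nu h_j^T,1)^T$ and $\beta_j=\beta_j/\nu$ for all $j$;\\
\>\textbf{if} $Y$ has $L$ columns or $k=n$ \quad(\emph{close})\\
\>\>$c_j=U_j^Ty$ and $R_j=R_j+c_j(h_j^TR_Y)$ for all $j$;\\
\>\>$Y=Y-\sum_j(U_jc_j)h_j^T$;\\
\>\>$S=\mathrm{chol}(Y^TY)$; $R_Y=SR_Y$; $Q=(Q,YS^{-1})$; $Y$ empty;\\
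\textbf{end};
\end{tabbing}
\end{algorithm}

All operations follow the standard model of floating point arithmetic \cite[\S2.2]{Hi}, with no underflow or overflow. Every $O(\cdot)$ hides an absolute constant only, and no terms of second order in $\eM$ are dropped. Throughout,
\[
\omega=mn^2\eM .
\]

\begin{thm}\label{thm:upper}
There is an absolute constant $L_0$ with the following property. Suppose that
\begin{equation}\label{eq:ass}
L_0\le L\le n^{1/4},\qquad (mn^3)^L\eM\le1 .
\end{equation}
Then Algorithm \ref{alg} reports rank deficiency only if $\sigma_n\le\omega\|A\|$. Whenever it does not, the computed factors satisfy
\begin{equation}\label{eq:acc}
\|I-Q^TQ\|\le\omega,\qquad \|QR-A\|\le\omega\|A\|,
\end{equation}
and the numbers of inner products and of flops are at most
\begin{equation}\label{eq:cost}
\frac{n^2}{2}+\frac{W(R)}{t}+O\Bigl(\frac{n^2}{L}\Bigr)
\quad\text{and}\quad
2mn^2+\frac{4mW(R)}{t}+O\Bigl(\frac{mn^2}{L}\Bigr).
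\end{equation}
If $2\omega\kappa_2(A)\le1$, then $W(R)$ may be replaced by $W(A)$. If in addition the columns are first put in uniformly random order, the expected counts satisfy \eqref{eq:cost} with $H(A)$ in place of $W(R)$.
\end{thm}

All proofs are in the appendix. Apart from the optional permutation, the algorithm is deterministic, and it does not need $a_{k+1}$ until column $k$ has been appended.

For the converse we must say which methods compete. An \emph{inner product algorithm} works with vectors $Ax+b$, where it chooses $x\in\RR^n$ and $b\in\RR^m$. It learns about $A$ only by querying the inner product of two such vectors $u,v$. An answer is \emph{admissible} if it differs from $u^Tv$ by at most $\eM\|u\|\|v\|$. The algorithm may be adaptive and randomized, and all its other work is exact and free. It returns $Q=AX+B$, and it \emph{reaches accuracy} $\eta$ if
\begin{equation}\label{eq:success}
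\|I-Q^TQ\|\le\eta,\qquad \min_S\|A-QS\|\le\sigma_n/2 .
\end{equation}
The vectors $b$ let it read entries of $A$ or of a sketch, at one query each. The proof of Theorem \ref{thm:upper} uses only normwise error bounds, so it applies to GS--C in this model too.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $m\ge Cn^2t$ and $\eM\le\eta\le1/200$, and let $A_0\in\RR^{m\times n}$ satisfy $\kappa_2(A_0)\le1/\eM$. Consider either
\begin{itemize}
\item[(a)] the matrices with $3/4\le d_{ik}(A)/d_{ik}(A_0)\le5/4$ for all $i\le k$, and $\Phi=W(A_0)$; or
\item[(b)] the matrices with $3/4\le\sigma_i(A)/\sigma_i(A_0)\le5/4$ for all $i$, and $\Phi=H(A_0)$.
\end{itemize}
There are a probability distribution on this class and a rule giving admissible answers such that every inner product algorithm has probability at most $2^{1-n}$ of reaching accuracy $\eta$ within
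\[
N=\frac{\tfrac12n^2\log(1/\eta)+\Phi-Cn^2\log n}{t+C\log(nt)}
\]
queries. If $b=0$ and $B=0$ throughout, $m\ge n$ suffices.
\end{thm}

For $\eta=\omega$ and $\log m=o(t)$ we have $N=n^2/2+\Phi/t-o(n^2)$. So GS--C is optimal to leading order for every such profile $(d_{ik})$ and every such spectrum within its range. This remains true against an algorithm that is told the profile or the spectrum in advance.

\begin{cor}\label{cor}
Let $n,t\to\infty$ with $m\ge Cn^2t$ and $\log m=o(t)$. Let $2\le\kappa\le1/(2\omega)$ and $\gamma=(\log\kappa)/t$. Consider the inner product algorithms that always reach accuracy $\omega$ when $\kappa_2(A)\le\kappa$. Their least possible worst-case expected number of queries is
\[
\Bigl(\frac12+\frac{\gamma}{4}+o(1)\Bigr)n^2 .
\]
For $\kappa=1/(2\omega)$ this is $(3/4+o(1))n^2$, or one and a half passes.
\end{cor}

GS--C keeps up to $L$ columns provisional. The next theorem shows that some delay is essential. Call an inner product algorithm \emph{immediate} if it is deterministic, uses only linear combinations of the columns received so far, and returns the final $q_k$ before receiving $a_{k+1}$. CGS--P, MGS and CGS2 are immediate.

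\begin{thm}\label{thm:immediate}
Let $\ell$ be an integer with $2\le\ell\le n/2$, and let $\eM\le\eta\le1/200$. Suppose that an immediate algorithm achieves $\|I-Q^TQ\|\le\eta$ for all admissible answers and all $A$ with
\begin{equation}\label{eq:K}
\kappa_2(A)\le(5000\,n^2\eta/\eM)^{\ell-1}.
\end{equation}
Then for some such $A$ it makes at least $(1-\frac1{2\ell})n^2-4n$ queries.
\end{thm}

\begin{remark}
Take $\ell=2$. With fewer than $3n^2/4-4n$ inner products, an immediate method cannot improve on the first power of $\kappa_2(A)$ in the bound for MGS. Next take $\eta=\omega$, and let $\ell\to\infty$ with $\ell\log m=o(t)$. Then an immediate method needs $(1-o(1))n^2$ inner products, so CGS2 is asymptotically optimal in its class. On the same matrices $W=o(n^2t)$, and GS--C needs only $(1/2+o(1))n^2$.
\end{remark}

\begin{remark}
The upper bound is asymptotic in the precision. We chose $\Lambda$ to dominate worst-case rounding errors, and IEEE double precision does not satisfy \eqref{eq:ass}. We report no experiments and make no claim about running times.

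The lower bounds concern queries, not flops. They do not exclude fast matrix multiplication or fast evaluation of sketches. They also do not cover methods such as TSQR \cite{DGHL} that transform blocks of rows separately.
\end{remark}

\begin{remark}
Keeping a provisional block and finishing it by Cholesky QR follows \cite{YHBS}. Removing a loss of orthogonality cheaply because it has low rank goes back to Parlett and Scott \cite{PS}. There the structure comes from the Lanczos recurrence, whereas \eqref{eq:carry} imposes it on an arbitrary matrix. Volume counting and adversary arguments, which we use for the lower bounds, are standard in complexity theory; see \cite{Pl} for problems with noisy information.
\end{remark}

\begin{example}
Let $\kappa_2(A)=2^{\gamma t}\le1/(2\omega)$. If all singular values but one are equal, \eqref{eq:H} gives $H=(n-1)\gamma t$. If they are geometrically spaced, $H=n(n+1)\gamma t/6$. If half of them equal $\sigma_1$ and half equal $\sigma_n$, then $H=n^2\gamma t/4$. Table \ref{tab} lists the resulting costs.
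\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & passes & flops$/mn^2$ & loss of orthogonality\\\hline
CGS--P & $1$ & $2$ & $\eM\kappa_2(A)^2$, if small\\
MGS & $1$ & $2$ & $\eM\kappa_2(A)$\\
CGS2 & $2$ & $4$ & $\eM$\\\hline
GS--C, one outlying $\sigma_i$ & $1$ & $2$ & $\eM$\\
GS--C, geometric $\sigma_i$ & $1+\gamma/3$ & $2+2\gamma/3$ & $\eM$\\
GS--C, worst case & $1+\gamma/2$ & $2+\gamma$ & $\eM$\\\hline
\end{tabular}
\caption{Leading terms of the cost. The entries for GS--C are expectations over the column order. Polynomial factors in $m$ and $n$ are omitted from the last column.}\label{tab}
\end{table}

\begin{example}
Suppose that the computed factor satisfies $r_{kk}\ge2^{-e}\|a_k\|$ for all $k$, so that no single column loses more than $e$ bits. The condition number may still be exponential in $n$. Since $W(R)\le(e+1)n^2/2$, GS--C attains \eqref{eq:acc} in $1+e/t+O(1/L)$ passes with the columns in their given order.
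\end{example}

\section*{Conclusion}
In the limit of many columns and high precision, orthogonality to working accuracy costs one pass plus one inner product for every $t$ bits of cancellation. For tall matrices no inner product algorithm does better to leading order. With a random column order the expected total is at most one and a half passes, whereas immediate methods need two. The optimal cost of intermediate accuracies, such as $\eM\kappa_2(A)^{1/2}$, remains open.

\section*{Appendix. Proofs of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:immediate}}

For Theorem \ref{thm:upper}, put $\eps=m\sqrt n\,\eM$, so that $\omega=n^{3/2}\eps$. If $L_0$ is large enough, \eqref{eq:ass} gives
\begin{equation}\label{eq:sizes}
\begin{gathered}
\Lambda\ge mn^3\ge L^{16},\qquad
\Lambda^{-L}\le\eM\le\Lambda^{-7},\qquad \log\Lambda\le 2t/L,\\
\omega/\Lambda\le\eps\le\omega\le\mu/n\le\Lambda^{-3},\qquad G\le L .
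\end{gathered}
\end{equation}
A vector or matrix written $O(\alpha)$ has norm $O(\alpha)$. Let $X$ have at most $n$ columns and $\|X\|\le2$. The standard bounds \cite[Ch.~3]{Hi} give
\[
f\ell(X^Tx)=X^Tx+O(\eps\|x\|),\qquad
f\ell(x-Xc)=x-Xc+O\bigl(\eps(\|x\|+\|c\|)\bigr).
\]
An update $Y-fh^T$ has error $O(\eps(\|Y\|+\|f\|\|h\|))$. Norms and scalings have relative error $O(\eps)$.

A \emph{step} is a projection, a repair, an opening or an append. The letter $\nu$ always denotes the computed norm of the current $w$. Define
\[
x_j=\begin{cases}w&\text{if group $j$ is open},\\ y&\text{if it is waiting},\end{cases}
\qquad E_j=U_j^T(Y-x_jh_j^T).
\]
We need two lemmas. The first shows in particular that $U_j^TY$ has rank one up to rounding errors.

\begin{lem}\label{lem:inv}
Suppose that $\|I-Q^TQ\|\le\omega$ when a block begins. Then each column of the block takes $O(L^2)$ steps, and the following hold until the block is closed.
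\begin{itemize}
\item[(i)] $\|I-Y^TY\|\le\Lambda^{-1/2}$.
\item[(ii)] $\nu$ is at most twice any earlier value of $\nu$ for the same column.
\item[(iii)] For open groups, $\nu\|h_j\|\le6/\Lambda$ and $\beta_j\ge\mu\nu/2$. For waiting groups, $\|h_j\|\le2$ and $\mu/4\le\beta_j\le2\delta$.
\item[(iv)] $\theta_j:=\|U_j^Tx_j\|/\beta_j\le2$.
\item[(v)] $\|E_j\|\le\omega$.
\end{itemize}
Moreover $E_j=O(L^3\eps)$, and the singular values of $(Q,Y)$ lie in $[1/2,2]$.
\end{lem}

\begin{proof}
The assertions are clear when $Y$ is empty and no group is open. Assume that (i)--(v) held before every step so far. We first find the effect of one step, marking new values by a prime. The constants below depend only on those displayed in (i)--(v).

\emph{Projection.} We have $z=O(\nu)$ and $w'=(I-YY^T)w+O(\eps\nu)$. Hence $\|w'\|\le(1+O(\eps))\|w\|$. The test that led to this step implies $\|Y^Tw\|\ge\delta\nu/2$, so
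\begin{equation}\label{eq:contract}
\|Y^Tw'\|\le\|I-Y^TY\|\,\|Y^Tw\|+O(\eps\nu)\le\Lambda^{-1/3}\|Y^Tw\|.
\end{equation}
Waiting groups are unaffected. For an open group, $h_j^Tz=O(1/\Lambda)$. The exact quotient $\tilde h=h_j/(1-h_j^Tz)$ satisfies
\[
Y-(w-Yz)\tilde h^T=(Y-wh_j^T)(I+z\tilde h^T).
\]
Therefore $E_j'=E_j+O(\omega/\Lambda+\eps)=E_j+O(\eps)$. Also
\[
U_j^Tw'=(1-h_j^Tz)U_j^Tw-E_jz+O(\eps\nu)
=(1+O(1/\Lambda))U_j^Tw+O(\omega\nu).
\]

\emph{Repair of group $j$.} Here $f=U_jU_j^Tw+O(\eps\nu)$. Thus $\|w'\|\le(1+O(\eps))\|w\|$ and $Y'-Y=O(1/\Lambda)$. Since $U_j^Tw'=O(\omega\nu)$ and $\beta_j'=\mu\nu$, we get $\theta_j'\le1$. The vector $f$ cancels in $Y'-w'h_j^T$, so $E_j'=E_j+O(\eps)$.

For $i\ne j$ we have $U_i^Tf=O(\omega\nu)$. So $U_i^Tw$ changes by $O(\omega\nu)$, and $U_i^TY$ changes by $O(\omega/\Lambda+\eps)=O(\eps)$. By (iii), $E_i'=E_i+O(\eps)$, whether group $i$ is open or waiting.

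\emph{Opening of group $j$.} By (iii) and (iv), $\|U_j^Ty\|\le4\delta$. Therefore $c=O(\nu)$ and
\[
w'=(I-U_jU_j^T)w+O(\nu/\Lambda),\qquad \|w'\|\le(1+O(1/\Lambda))\|w\|.
\]
Since $c=U_j^T(w+\Lambda\nu y)+O(\eps\Lambda\nu)$ and $\omega\le\eps\Lambda$,
\begin{equation}\label{eq:open}
U_j^Tw'=U_j^Tw-c+O(\omega\nu)=-\Lambda\nu\bigl(U_j^Ty+O(\eps)\bigr).
\end{equation}
Its norm is at most $3\Lambda\nu\beta_j$, so $\theta_j'\le1$. Multiplying \eqref{eq:open} by $h_j'^T$ gives $U_j^Tw'h_j'^T=U_j^Tyh_j^T+O(\eps)$. Hence $E_j'=E_j+O(\eps)$. For another open group $i$, the vector $U_i^Tw$ changes by $O(\omega\nu)$ and $E_i$ changes by $O(\eps)$. Groups that remain waiting are unaffected.

\emph{Append.} The new column is $y'=w/\nu+O(\eps)$, and the exit tests give $Y^Ty'=O(\delta)$ and $\beta_j\le\delta\nu$. Thus $\|I-Y^TY\|$ grows by $O(\delta)$, and $E_j'=(E_j+O(\eps),0)$. The bounds in (iii) for waiting groups follow from those for open groups and from $\beta_j\le\delta\nu$.

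In summary, every step increases $\|E_j\|$ by $O(\eps)$. An opening or repair of group $j$ leaves $\theta_j'\le1$. By the lower bounds on $\beta_j$ and by $\omega/\mu\le1/n$, every other step gives
\begin{equation}\label{eq:drift}
\theta_j'\le(1+O(1/\Lambda))\theta_j+O(1/n).
\end{equation}

We next count the steps taken so far. Whenever a step is executed, $\eM\psi<\nu\le3\psi$. In a run of consecutive projections, $\|Y^Tw\|$ starts at $O(\psi)$ and is at least $\delta\eM\psi/2$ before each one. By \eqref{eq:contract} and \eqref{eq:sizes}, the run has length $O(L)$. Between two repairs of one group in one column, $\nu$ is multiplied by less than $\mu/\delta=\Lambda^3\eM$. A third repair would thus need $\nu<3\Lambda^6\eM^2\psi<\eM\psi$, which is impossible. So a column has at most $3L$ openings and repairs and $O(L^2)$ steps. The block has $O(L^3)$ steps.

Now we add up the changes. The repairs and appends give $\|I-Y^TY\|=O(L^2/\Lambda)$, which proves (i). Within a column, $\nu$ grows by a factor of at most $1+O(L^2/\Lambda)$, which proves (ii). The same bound holds for the growth of $\|h_j\|$ after its opening. So if group $j$ was opened at $\nu=\nu_0$, then $\|h_j\|\le3/(\Lambda\nu_0)$. Each opening or repair sets $\beta_j$ to at least $\mu\nu$. Together with (ii), these two facts prove (iii).

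By \eqref{eq:drift}, $\theta_j\le1+O(L^3/n)=1+O(1/L)$, which proves (iv). Next, $E_j=O(L^3\eps)$, which proves (v) and completes the induction. Finally, $U_j^TY=E_j+U_j^Tx_jh_j^T=O(1/\Lambda)$. Hence $Q^TY=O(\sqrt L/\Lambda)$, and the claim on singular values follows.
\end{proof}

\begin{lem}\label{lem:acc}
At all times $\|I-Q^TQ\|\le\omega$. Define $\Delta a_l=(Q,Y)Re_l-a_l$ for appended columns, and $\Delta a_k=(Q,Y)s+w-a_k$ for the current one. Then $\Delta a_l=O(L^3\eps\|a_l\|)$ for all $l\le k$. In particular $\|\Delta a_l\|\le\frac12n\eps\|a_l\|$.
\end{lem}

\begin{proof}
We use induction over the blocks. When a block is closed, all groups are waiting. So $c_j=U_j^Ty+O(\eps)=O(\delta)$, and the corrected block $Y'$ satisfies
\[
Y'-Y=O(L\delta),\qquad
U_j^TY'=E_j+O(L\eps+L\omega\delta)=O(L^3\eps).
\]
In particular $\|I-Y'^TY'\|\le2\Lambda^{-1/2}$. We apply the standard results on triangular solves and on Cholesky factorization \cite[Theorems 8.5, 10.3, 10.7]{Hi}. The factorization succeeds, and the computed factor $S$ and the new columns $\widetilde Q$ satisfy
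\[
S^TS=Y'^TY'+O(mL\eM),\qquad \widetilde QS=Y'+O(L^2\eM).
\]
Both errors are $O(\eps)$. So the singular values of $S$ lie in $[1/2,2]$, and
\[
I-\widetilde Q^T\widetilde Q=O(\eps),\qquad Q^T\widetilde Q=O(L^{7/2}\eps).
\]
These constants are the same for every block. For the enlarged $Q$, the strictly block upper triangular part of $Q^TQ$ has at most $\lceil n/L\rceil$ block columns. Therefore
\[
\|I-Q^TQ\|=O\bigl(\sqrt{n/L}\,L^{7/2}\eps\bigr)=O(\omega/L),
\]
which is at most $\omega$ if $L_0$ is large.

For the residuals, observe that exact updates would leave every $\Delta a_l$ unchanged, whatever the values of $z$, $c$, $c_j$, $h_j$ and $S$. Suppose that $\|\Delta a_l\|\le\|a_l\|$. By Lemma \ref{lem:inv}, the coefficient vector of column $l$, which is $Re_l$ or $s$, is then $O(\|a_l\|)$. Also $w$, $z$ and $c$ are $O(\|a_k\|)$, and $\|c\|\|h_j\|=O(1/\Lambda)$ in a repair. So the rounding errors of a step change $\Delta a_l$ by $O(\eps\|a_l\|)$, and those of a closing change it by $O(L\eps\|a_l\|)$. Only the block containing column $l$ affects $\Delta a_l$. That block has $O(L^3)$ steps, and the bound follows.
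\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemma \ref{lem:acc} gives \eqref{eq:acc}, because $n\eps\|A\|_F\le\omega\|A\|$. Suppose that the algorithm stops at column $k$. Then $\|w\|\le2\eM\|a_k\|$. So the matrix $(Q,Y)(R,s)$, whose rank is less than $k$, lies within $\omega\|A\|$ of $(a_1,\dots,a_k)$. Hence $\sigma_n\le\omega\|A\|$.

Now assume that the algorithm finishes, and write $d_{ik}=d_{ik}(R)$. Let $\nu_{jk}$ be the value of $\nu$ when group $j$ is opened in column $k$, and let $\nu_k$ be the last value in that column. Let $i_j=(j-1)g+1$ be the first index of group $j$. We claim that
\begin{equation}\label{eq:ratio}
\frac{\nu_{jk}}{\nu_k}\le\Lambda\,\frac{d_{i_jk}}{d_{kk}},
\qquad \log\frac{d_{ik}}{d_{kk}}\le2t .
\end{equation}
Let $Z=(U_1,\dots,U_{j-1},Y)$ just before the opening. No projection or repair is due, so Lemma \ref{lem:inv}(iv) gives $Z^Tw=O(\sqrt L\,\delta\nu_{jk})$. Hence the distance from $w$ to the range of $Z$ is at least $\nu_{jk}/2$. At this time $a_k+\Delta a_k-w$ lies in that range. Applying Lemma \ref{lem:acc} now and again at the end of the algorithm, we obtain
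\[
\tfrac12\nu_{jk}
\le\dist\bigl(a_k,\spn(q_1,\dots,q_{i_j-1})\bigr)+\tfrac12n\eps\|a_k\|
\le2d_{i_jk}+n\eps\|a_k\|.
\]
The number $d_{kk}=r_{kk}$ is the rounded product of $\nu_k$ and a diagonal entry of $S$, so it is within a factor $3$ of $\nu_k$. Also $\eM\|a_k\|\le2\nu_k$. Therefore
\[
\nu_{jk}/\nu_k\le12\,d_{i_jk}/d_{kk}+4mn^{3/2},\qquad d_{ik}/d_{kk}=O(1/\eM),
\]
and \eqref{eq:ratio} follows.

Fix a block and a group $j$, and let $M$ be the number of repairs of this group in this block. The number $\beta_j$ starts at $\mu$ and ends at no less than $\mu/4$. Each repair multiplies it by less than $\Lambda^3\eM$. The opening and the append of column $k$ together multiply it by at most $5\Lambda\nu_{jk}/\nu_k$. Nothing else changes it. With $k$ ranging over the block, we conclude that
\[
\frac14\le(\Lambda^3\eM)^M\prod_k\frac{5\Lambda\nu_{jk}}{\nu_k}.
\]
Taking logarithms and using \eqref{eq:ratio} and $\log\Lambda\le2t/L$ gives
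\begin{equation}\label{eq:M}
M\le\sum_k\Bigl(\frac1t\log\frac{d_{i_jk}}{d_{kk}}+O(1/L)\Bigr).
\end{equation}
A repair uses at most $g$ inner products. Since $d_{ik}$ is nonincreasing in $i$, we may compare $i_j$, for $j\ge2$, with the $g$ indices of the preceding group. This gives
\[
g\sum_j\log\frac{d_{i_jk}}{d_{kk}}\le2gt+\sum_{i<k}\log\frac{d_{ik}}{d_{kk}} .
\]
Summing \eqref{eq:M} over groups and blocks shows that the repairs use at most $W(R)/t+O(n^2/L)$ inner products.

The openings use at most $\sum_k(k-1)\le n^2/2$ inner products. Computing $\psi$, $\nu$ and $z$ uses $O(nL^3)=O(n^2/L)$. Each of the $\lceil n/L\rceil$ closings uses $O(n)$. This proves the first count in \eqref{eq:cost}.

In an opening or a repair, the products with $U_j^T$ and $U_j$ cost at most $4m$ flops per inner product. All other work costs $O(mL)$ per step and $O(mn)$ per closing. This proves the second count.

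If $2\omega\kappa_2(A)\le1$, then \eqref{eq:acc} gives $1/4\le\|Rx\|/\|Ax\|\le4$ for all $x\ne0$. The numbers $d_{ik}(R)$ and $d_{ik}(A)$ are the minima of $\|Rx\|$ and $\|Ax\|$ over the same affine set. Hence $|W(R)-W(A)|\le2n^2$, and $2n^2/t=O(n^2/L)$.

Finally, let $\Pi$ be a uniformly random permutation matrix, and now write $d_{ik}=d_{ik}(A\Pi)$. Exchanging positions $i$ and $k$ shows that $d_{ik}$ and $d_{ii}$ have the same distribution. With $v_j=d_{11}\cdots d_{jj}$ we get
\[
\mathbb E\,W(A\Pi)=\mathbb E\sum_{i<k}\log\frac{d_{ii}}{d_{kk}}
=\mathbb E\Bigl(2\sum_{j<n}\log v_j-(n-1)\log v_n\Bigr).
\]
Here $v_j$ is the product of the singular values of $j$ columns of $A$. By interlacing, $v_j\le\sigma_1\cdots\sigma_j$, with equality for $j=n$. Replacing each $v_j$ by this bound turns the right side into $H(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We show that $N$ queries lead to few possible outputs, and that each output is correct for few inputs.

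\emph{The distribution.} Scale so that $\|A_0\|=1$. In case (a), let $R_0$ be the triangular factor of $A_0$ with positive diagonal, and put $d_{ik}=d_{ik}(A_0)$. In case (b), let $R_0=\operatorname{diag}(\sigma_i(A_0))$ and $d_{ik}=\sigma_i(A_0)$. In both cases
\[
\Phi=\sum_{i<k}\log(d_{ik}/d_{kk})\le n^2t/2 .
\]
Let $R$ be upper triangular with independent entries, where $r_{ik}$ is uniform on the interval of length $d_{ik}/(2n)$ centered at $(R_0)_{ik}$. Let $U\in\RR^{m\times n}$ be an independent, uniformly distributed matrix with orthonormal columns, and put $A=UR$.

In case (a), $|d_{ik}(A)-d_{ik}|\le\sqrt n\,d_{ik}/(4n)$. In case (b), $R=R_0(I+E)$ with $\|E\|\le1/4$. So $A$ lies in the required class. Moreover $\|R\|\le2$ and $\eM/2\le r_{kk}\le5d_{kk}/4$. By considering the determinant, $\sigma_n(A)\ge\zeta:=(\eM/4)^n$.

\emph{The answers.} For a query $u=Ax+b$, $v=Ax'+b'$, let
\[
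\xi=(\|x\|+\|b\|)(\|x'\|+\|b'\|).
\]
We may assume $\xi>0$, and then $|u^Tv|\le4\xi$. The \emph{standard answer} is $0$ if $|u^Tv|<\eM\zeta^2\xi/4$. Otherwise it is $\xi$ times the value of $u^Tv/\xi$ rounded to $t$ significant bits. Our rule gives the standard answer if it is admissible, and the exact value if not. A given query has at most $2^\tau$ standard answers, where $\tau=t+O(\log(nt))$.

We may fix the random choices of the algorithm and assume $N\ge0$. Its decision tree for standard answers, cut at depth $N$, has at most $2^{N\tau+1}$ nodes and at most $2^{N\tau}$ outputs. For large $C$ we have $N\tau\le n^2t$.

To each node attach the span of its vectors $b,b'$, or the range of its output matrix $B$. Call $U$ \emph{good} if $\|U^Tb\|\le\|b\|/100$ for every $b$ in every one of these subspaces. For fixed unit vectors $x$ and $b$, the standard bound for spherical caps gives
\[
\Pr\bigl(|b^TUx|>1/200\bigr)\le2e^{-m/80000}.
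\]
A unit sphere in dimension at most $n$ has a $1/4$-net of size at most $9^n$, and the norm of a bilinear form is at most twice its maximum over two such nets \cite[\S\S4.2, 4.4]{Ve}. Thus $U$ fails to be good with probability at most $2^{N\tau+2}81^ne^{-m/80000}$. This is at most $2^{-n}$ when $m\ge Cn^2t$ and $C$ is large. If all $b$ and $B$ vanish, every $U$ is good.

For good $U$, each queried vector satisfies
\[
\|Ax+b\|^2\ge0.99(\|Ax\|^2+\|b\|^2)\ge\zeta^2(\|x\|+\|b\|)^2/4 .
\]
Hence all standard answers are admissible, and the computation follows the tree.

\emph{One output.} Fix a good $U$ and an output $(X,B)$. Suppose that $Q=URX+B$ and $Q'=UR'X+B$ satisfy \eqref{eq:success} for the inputs $UR$ and $UR'$. Put $P=U^TQ$ and $P'=U^TQ'$.

The matrices $Q$ and $Q'$ have the same component $(I-UU^T)B$ orthogonal to $U$. Its norm is at most $\sqrt{1+\eta}$. It follows that
\[
\|P'^TP'-P^TP\|\le2\eta,\qquad \|U^TB\|\le1/50 .
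\]
By \eqref{eq:success}, there is a matrix $F$ with $\|U-QF\|\le1/2$. Then $\|F\|\le2$ and $\|I-PF\|\le1/2$, so $\|P^{-1}\|\le4$. Therefore $M=P'P^{-1}$ satisfies $\|M^TM-I\|\le32\eta$. Its orthogonal polar factor $V$ satisfies $\|M-V\|\le32\eta$.

Write $T=R'R^{-1}=I+\Delta$. This matrix is upper triangular with positive diagonal. From $P'-P=\Delta RX=\Delta(P-U^TB)$ we obtain
\[
M=T-\Delta K,\qquad K=U^TBP^{-1},\qquad \|K\|\le0.08 .
\]
Thus $\|\Delta\|\le\|M-I\|/0.92\le3$, and $\|T-V\|\le32\eta+0.24\le1/2$. Consequently
\[
\|T^{-T}-V\|_F=\|T^{-T}(V-T)^TV\|_F\le2\|T-V\|_F .
\]
Since $T^{-T}$ is lower triangular and $|x-1/x|\ge|x-1|$ for $x>0$,
\[
\|\Delta\|_F\le\|T-T^{-T}\|_F\le3\|T-V\|_F\le96\sqrt n\,\eta+0.24\|\Delta\|_F .
\]
Hence $\|\Delta\|_F\le128\sqrt n\,\eta$.

On upper triangular matrices, the map $\Delta\mapsto\Delta R$ multiplies row $i$ by the trailing submatrix of $R$ that starts at $(i,i)$. Its determinant is therefore $\prod_{i\le k}r_{kk}$. So the set of all $R'$ for which this output is correct has probability at most
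\[
\prod_{i\le k}\frac{256\sqrt n\,\eta\,r_{kk}}{d_{ik}/(2n)}
\le(640\,n^{3/2}\eta)^{n(n+1)/2}\,2^{-\Phi}.
\]
There are at most $2^{N\tau}$ outputs. For large $C$, the definition of $N$ makes the total at most $2^{-n}$. Adding the probability that $U$ is not good completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For the upper bound, take $L=\lfloor\min\{n^{1/4},t/\log(mn^3)\}\rfloor$, which tends to infinity. Apply Theorem \ref{thm:upper} with a random column order, and use \eqref{eq:H}. Since $2\omega\kappa\le1$, \eqref{eq:acc} implies \eqref{eq:success} with $\eta=\omega$.

For the lower bound, let $A_0$ have $\lceil n/2\rceil$ singular values equal to $1$ and the rest equal to $2/\kappa$. Every matrix in class (b) of Theorem \ref{thm:lower} then has condition number at most $\kappa$, and $H(A_0)=\lfloor n^2/4\rfloor\log(\kappa/2)$. An algorithm that always succeeds has expected cost at least $(1-2^{1-n})N$. For $\eta=\omega$ this is $(1/2+\gamma/4-o(1))n^2$.
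\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:immediate}]
Identify $\RR^j$ with the span of the first $j$ coordinate vectors of $\RR^m$. Divide the indices into at most $\ell$ consecutive levels of size $\lceil n/\ell\rceil\ge2$, the last possibly shorter. Let $p=p(k)$ be the number of indices in levels before that of $k$, and put $\rho=\eM/(100n\eta)$.

We construct the columns in turn, in the form $a_k=s+\rho_ke_k$. In the first level, $s=0$ and $\rho_k=1$. In later levels, $s$ is a unit vector of $\RR^p$ and $\rho_k=\rho$. We also consider matrices in which one column is replaced by
\begin{equation}\label{eq:alt}
a_k'=s+h+(\rho_k^2-\|h\|^2)^{1/2}e_k,
\qquad h\in\RR^{k-1},\quad h\perp s,\quad \|h\|=12.5\,\eta\rho_k .
\end{equation}
Note that $\|a_k'\|=\|a_k\|$.

All these matrices satisfy \eqref{eq:K}. To see this, write their first $n$ rows as $D+E$, where $D$ is block diagonal by levels and $E$ is strictly block upper triangular. Then $\|D\|\le2$, $\|E\|\le2\sqrt n$ and $\|D^{-1}\|\le2/\rho$. The first block of $D^{-1}$ has norm at most $2$. In the expansion
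\[
(D+E)^{-1}=D^{-1}\sum_{j=0}^{\ell-1}(-ED^{-1})^j,
\]
the power with $j=\ell-1$ maps into the first level. The inverse thus has norm at most $3(4\sqrt n/\rho)^{\ell-1}$. Hence
\[
\kappa_2\le12\sqrt n\,(400\,n^{3/2}\eta/\eM)^{\ell-1},
\]
which implies \eqref{eq:K}.

Suppose that $a_1,\dots,a_{k-1}$ have been fixed. They span $\RR^{k-1}$. A query during step $k$ has the form $u=x+\alpha a_k$, $v=y+\beta a_k$ with $x,y\in\RR^{k-1}$, and
\begin{equation}\label{eq:query}
u^Tv=x^Ty+s^T(\alpha y+\beta x)+\alpha\beta\|a_k\|^2 .
\end{equation}
If $p\ge2$, call the first $p-2$ queries of the step \emph{early}, or all of them if there are fewer. Answer them by \eqref{eq:query} with the middle term omitted.

After the early queries, $\RR^p$ still contains a unit circle orthogonal to all their vectors $\alpha y+\beta x$. Consider the at most $2p-4$ points $-x/\alpha$ and $-y/\beta$ that have nonzero denominators. A ball of radius $1/p$ about one of them covers an arc of length at most $\pi/p$. So we can choose $s$ on the circle outside all these balls. The early answers are then exact, and for each early query
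\begin{equation}\label{eq:far}
\|x+\alpha s\|\ge|\alpha|/n,\qquad \|y+\beta s\|\ge|\beta|/n .
\end{equation}
Call the remaining queries \emph{late}, and answer them exactly. In the first level all queries are late.

We claim that there are at least $k-2$ late queries. If not, we can choose $h$ as in \eqref{eq:alt} that is also orthogonal to $\alpha y+\beta x$ for every late query. Replacing $a_k$ by $a_k'$ changes the value \eqref{eq:query} by
\[
h^T(\alpha y+\beta x)=\alpha h^T(y+\beta s)+\beta h^T(x+\alpha s).
\]
This is zero for late queries. For early queries $\|h\|=\eM/(8n)$. By \eqref{eq:far}, we have $\|x+\alpha a_k'\|\ge\|x+\alpha s\|/2$, and likewise for $y+\beta a_k'$. So the change is at most
\[
2n\|h\|\,\|x+\alpha s\|\,\|y+\beta s\|
\le\eM\|x+\alpha a_k'\|\,\|y+\beta a_k'\| .
\]
All the answers are therefore admissible for $a_k'$ too. The algorithm returns $x+\alpha a_k$ and $x+\alpha a_k'$ in the two cases, with the same $x$ and $\alpha$.

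Both inputs extend to matrices satisfying \eqref{eq:K}, so both outputs must be accurate. The vectors $q_1,\dots,q_{k-1}$ form a basis of $\RR^{k-1}$ whose smallest singular value is at least $1/2$. Hence
\[
\|x+\alpha s\|\le2\eta,\qquad \|x+\alpha s+\alpha h\|\le2\eta,
\]
and so $|\alpha|\|h\|\le4\eta$. On the other hand,
\[
\alpha^2\rho_k^2=\|q_k\|^2-\|x+\alpha s\|^2\ge1-\eta-4\eta^2\ge1/4 .
\]
Together these give $\|h\|\le8\eta\rho_k$, which contradicts \eqref{eq:alt}. The claim is proved.

For $k\ge3$ there is thus a late query, so all $p-2$ early queries were made whenever $p\ge2$. In every case step $k$ makes at least $p(k)+k-4$ queries. The sum of the $p(k)$ counts the pairs of indices in different levels, so it is at least $n(n-1)/2-n^2/(2\ell)$. Summing over $k$ gives at least $(1-\frac1{2\ell})n^2-4n$ queries.
\end{proof}

\end{document}
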